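# Mobile Reinforcements in General Lotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcements that an opponent can see are seldom fixed forever: both sides keep shifting them as fast as their logistics allow. We study an infinite-horizon General Lotto game in which each player owns a stock of publicly deployed reinforcements, relocates a bounded amount of it per period, and contests the battlefields in every period with concealed real-time resources. For all stocks, speed ratios and positive real-time budgets, we determine the long-run equilibrium payoff up to an explicit error, linear in the largest battlefield value and in the slower player's relocation per period. The answer is a cancellation rule. If the slower player has a fraction $\theta$ of its opponent's speed, then a fraction $\theta$ of the opponent's stock is deducted from both sides, as far as the slower player's stock permits, and the slower player commits its remainder first. Without real-time resources, a faster player with stock $M_B$ holds the limiting share $(1-\theta)M_B/(M_A-\theta M_B)$ against a slower player with stock $M_A>M_B$. In that case, when battlefields are divisible and the faster player moves second, we also find the exact value in two ranges of finite relocation rates, and show that transport distances between regions do not affect the limiting share.

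## I. Introduction

A defender's visible assets, such as guards, patrol bases or monitoring capacity, tell an attacker where to strike. The attacker's build-up in turn tells the defender where to reinforce. Neither side can rearrange its forces at once, and in many security problems the conflict has no last day. Performance then depends on how fast each side can move as well as on how much it owns.

Paarporn, Chandan, Alizadeh and Marden [1], [2] modeled visible assets as *pre-allocations* in a General Lotto game. One player publicly reinforces the battlefields, and then both players simultaneously allocate *real-time* resources. They proved that proportional reinforcement is optimal, computed the resulting payoff, and found that replacing real-time resources by pre-allocated ones takes at least twice as many. They also asked what happens when both players reinforce repeatedly over many battlefields.

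This paper treats that question for reinforcements that can be withdrawn and redeployed, indefinitely and by both players. The state is a pair of allocations, strategies may depend on the whole past, and neither player is designated as the leader. Nevertheless, when battlefields and moves are small, the game reduces to a one-shot game on two battlefields.

**Our Contributions:** Let player $A$ own a stock $M_A$ of reinforcements, and let it relocate at a fraction $\theta\le 1$ of the speed of player $B$, who owns $M_B$. Deduct $\min\{\theta M_B,M_A\}$ from both stocks. Theorem 3.1 shows that, for positive real-time budgets, the long-run payoff is the one obtained when $A$ spreads its remainder proportionally and $B$ then places its own remainder optimally. The error is linear in the largest battlefield value and in $A$'s relocation rate. Both players have explicit strategies that meet these bounds in every period after a transient, for any order of moves and any fixed reaction lags. The payoff of [1] is the case $M_B=0$.

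We next compare speed with size in the absence of real-time resources (Theorem 4.1). In the limit of small battlefields and small moves, speed multiplies a larger defender's *surplus* $M_A-M_B$ by $1/(1-\theta)$. A much larger defender with about half its attacker's speed therefore gains the same factor of two that [1] attributes to concealment.

Finally, we consider divisible battlefields without real-time resources, where the faster, smaller player moves second. Theorem 5.1 gives the exact value in two explicit ranges of relocation rates. In one the defender should chase at full speed, and in the other it should stand still. Theorem 5.2 shows that the limiting value is the same for every transport network between regions.

**Related works:** The one-shot theory of Colonel Blotto and General Lotto games is developed in [3]–[5] and surveyed in [6]. Vu and Loiseau [7] established equilibrium existence and an algorithm for exogenous two-sided head starts. The closest work is [1], where reinforcements never move, and where a reply by the second player is analyzed on a single battlefield. Other dynamic Blotto models contest battlefields one after another [8], [9], or spend a budget over repeated plays [10]. Moving target defense models charge the defender for switching among configurations [11].

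Movement by both players is central to the dynamic defender-attacker Blotto game [12]–[14]. There, any amount of resource may travel one edge per step, and the question is whether the defender can avoid ever losing a key node. Here the amount moved is limited, the limits differ, and the question is how much each player holds. We know of no earlier publication that determines a Blotto or Lotto value in terms of relocation rates.

Several of our tools are borrowed. Defending with a linear image of the attacker's last position appears in [12], [13]. Decomposing a Lotto game into all-pay auctions with head starts follows [7]. We also use Lindley's backlog recursion [15] and a potential argument in the style of Sleator and Tarjan [16].

## II. Problem formulation

The *General Lotto game with mobile reinforcements* (GL-M) has players $A$ and $B$ and battlefields $b=1,\dots,n$, with values $w_b>0$ that sum to one. We write $\omega:=\max_b w_b$ and $W(H):=\sum_{b\in H}w_b$.

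Allocations are measured per unit of value. A vector $x$ places $w_bx_b$ resources on battlefield $b$, for a total of $\langle x\rangle:=\sum_b w_bx_b$. A scalar stands for a constant vector, that is, a proportional allocation. The componentwise positive part of $x$ is $x^+$.

Player $i$ has a *stock* $M_i\ge0$ of reinforcements, a *relocation rate* $\rho_i>0$, and a real-time budget $R_i$ that is renewed every period. We name the players so that $A$ is the slower one, and define the *speed ratio*
$$\theta:=\rho_A/\rho_B\in(0,1].$$
Play starts from arbitrary deployments $x_0,y_0$ within the stocks. Each period $t=1,2,\dots$ has two stages.

– *Stage 1 (relocation):* The players choose deployments $x_t,y_t\in\mathbb R^n_+$ subject to
$$\begin{aligned}
\langle x_t\rangle&\le M_A, & \langle (x_t-x_{t-1})^+\rangle&\le\rho_A,\\
\langle y_t\rangle&\le M_B, & \langle (y_t-y_{t-1})^+\rangle&\le\rho_B .
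\end{aligned}\tag{1}$$
Player $i$'s choice may depend on the opponent's deployments up to period $t-d_i$. The *reaction lags* $d_A,d_B\ge0$ are integers with $d_A+d_B\ge1$. Thus $(d_A,d_B)=(1,1)$ describes simultaneous moves, and $(1,0)$ lets $B$ move second. For $t<0$ we put $x_t=x_0$ and $y_t=y_0$.

– *Stage 2 (engagement):* The *lead* $z_t:=x_t-y_t$ is public. The players independently draw real-time allocations $\xi,\eta\in\mathbb R^n_+$ with $\mathbb E\langle\xi\rangle\le R_A$ and $\mathbb E\langle\eta\rangle\le R_B$. Player $A$ receives
$$\mathbb E\sum_b w_b\,\mathbf 1\{z_{t,b}+\xi_b\ge\eta_b\},$$
and $B$ receives the rest of the unit value.

Stage 2 is the General Lotto game with favoritism [7]. It does not constrain later moves, so we score period $t$ by its value $\Phi(z_t)$. When $R_A,R_B>0$, this value is described in Lemma 3.1. When $R_A=R_B=0$, it is $\Phi(z)=W(\{b:z_b\ge0\})$.

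**Definition 2.1.** Player $A$ *secures* $v$ if it has a strategy and a time $t_0$ such that $\Phi(z_t)\ge v$ for all $t\ge t_0$, for all initial deployments and all feasible paths of $B$. Player $B$ secures $v$ if it can likewise enforce $\Phi(z_t)\le v$. Let $\underline\pi$ be the supremum of the levels that $A$ secures, and $\overline\pi$ the infimum of those that $B$ secures.

Playing two such strategies against each other shows that $\underline\pi\le\overline\pi$. The guarantees hold path by path, so randomization cannot defeat them. They also hold period by period, so they bound long-run averages and limits of normalized discounted payoffs. When $\overline\pi-\underline\pi$ is small, strategies that nearly secure these levels form an approximate equilibrium from every state.

## III. Equilibrium characterizations

### A. Main results

Let $R_A,R_B>0$. We first define the one-shot payoff to which GL-M reduces. Suppose that $A$ spreads $P\ge0$ proportionally, and that $B$ concentrates $Q\ge0$ on a fraction $m$ of the total value. This gives two battlefields, with values $1-m$ and $m$ and with leads $P$ and $P-Q/m$. Let $F(m)$ be the Stage 2 value of this instance, omitting any battlefield of value zero. Define
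$$S(P,Q):=\min\{F(m):\ 0\le m\le1,\ mP\le Q\}.\tag{2}$$
Lemma 3.2 shows that the minimum is attained.

**Theorem 3.1.** *Consider GL-M with $R_A,R_B>0$, and put*
$$G:=\min\{\theta M_B,M_A\},\qquad P:=M_A-G,\qquad Q:=M_B-G.\tag{3}$$
*Then*
$$S(P,Q)-\frac{d_A\rho_A}{R_B}\ \le\ \underline\pi\ \le\ \overline\pi\ \le\ S(P,Q)+\frac{d_B\rho_A}{R_A}+C\omega .\tag{4}$$
*Here $C=0$ if $PQ=0$. Otherwise $C=1+4M_B/(m^*R_A)$, where $m^*>0$ is a minimizer in (2). In particular, $C$ depends only on $\theta,M_A,M_B,R_A,R_B$. With these and the lags fixed, $\underline\pi$ and $\overline\pi$ both tend to $S(P,Q)$ as $\omega,\rho_A\to0$.*

The number $S(P,0)=\Phi(P)$ is the payoff computed in [1]. At equal speeds, the theorem therefore returns that payoff at the difference of the stocks, with the roles exchanged if $M_B>M_A$. As $\theta\to0$, nothing is cancelled and $B$ replies freely to $A$'s whole deployment. For every $\theta$, the order of moves and the lags affect only the error terms.

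The slower player *shadows*. It keeps $P$ in a fixed proportional allocation and uses $G$ to maintain a scaled copy of the opponent's deployment. The faster player *rotates*. It holds a set of battlefields by a fixed margin, matches whatever $A$ sends there, and trades battlefields that have become expensive for cheap ones.

**Proof approach and outline:** We construct a guarantee for each player and show that the two meet.

**Part 1:** We establish comparison properties of $\Phi$, solve the one-shot problem, and show how to follow a target path under (1).

**Part 2:** We analyze shadowing, which gives the lower bound.

**Part 3:** We analyze rotation, which gives the upper bound. Every exchange of battlefields is charged to relocations made by $A$, and the charge is exactly what $B$'s extra speed can pay.

### B. Proof of Theorem 3.1

**Part 1:** Let $\mathcal F$ be the set of nondecreasing functions $f:\mathbb R\to[0,1]$ that are convex on $(-\infty,0]$ and concave on $[0,\infty)$. We apply them componentwise. For $\alpha,\beta>0$ and $0\le s<\beta$, let
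$$\varphi_{\alpha,\beta}(s):=\frac{T}{\beta}-\frac{(T-s)^2}{2\alpha\beta},\qquad T:=\min\{\beta,s+\alpha\}.\tag{5}$$
Put $\varphi_{\alpha,\beta}(s):=1$ for $s\ge\beta$, and $\varphi_{\alpha,\beta}(s):=1-\varphi_{\beta,\alpha}(-s)$ for $s<0$.

**Lemma 3.1.** *Let $R_A,R_B>0$. Each $\varphi_{\alpha,\beta}$ belongs to $\mathcal F$, and Stage 2 has the value*
$$\Phi(z)=\inf_{\alpha>0}\sup_{\beta>0}\Big\{\frac{R_A}{\alpha}-\frac{R_B}{\beta}+\langle\varphi_{\alpha,\beta}(z)\rangle\Big\}.\tag{6}$$
*Moreover:*

*(a) Let $z,z'$ be leads, possibly on different sets of battlefields. If $\langle f(z)\rangle\le\langle f(z')\rangle+\delta$ for all $f\in\mathcal F$, then $\Phi(z)\le\Phi(z')+\delta$.*

*(b) For $e\ge0$, we have $\Phi(z+e)\le\Phi(z)+\langle e\rangle/R_A$ and $\Phi(z-e)\ge\Phi(z)-\langle e\rangle/R_B$.*

The proof is in the Appendix. By (a), $\Phi$ is monotone and depends only on the distribution of the lead under the weights $w_b$.

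**Lemma 3.2.** *Let $R_A,R_B>0$ and $P,Q\ge0$. The minimum in (2) is attained, and at some $m^*>0$ if $Q>0$. On any set of battlefields, $\Phi(P-u)\ge S(P,Q)$ whenever $u\ge0$ and $\langle u\rangle\le Q$.*

*Proof.* For $0<m<m'$, view the two instances on three battlefields of values $1-m'$, $m'-m$ and $m$. They agree on the first. On the third they differ by $Q(1-m/m')$ resources. Applying (a) to the second and (b) to the third shows that $F$ is continuous at positive $m$. By (a) we also have $F(0)-m\le F(m)\le F(0)$. So $F$ is continuous at zero and largest there, which proves the first claim.

For the second claim, monotonicity lets us assume $\langle u\rangle=Q$. Regard $P-u$ as a random variable. Replace each value in $(0,P)$ by the lottery on $\{0,P\}$ with the same mean. Then replace all nonpositive values by their conditional mean. For $f\in\mathcal F$, neither step increases the expectation of $f$, by concavity and convexity respectively. The result has mean $P-Q$. It takes a single nonpositive value with some probability $m$ and equals $P$ otherwise. It is therefore one of the instances in (2), and (a) applies. ∎

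The next three lemmas concern Stage 1 only, and hold for any real-time budgets.

**Lemma 3.3.** *Consider a player with stock $M>0$ and rate $\rho$. Suppose that in period $t$ it knows targets $u_0,\dots,u_t\ge0$, and that for constants $c_1,c_2\ge0$,*
$$\langle u_t\rangle\le M+c_1,\qquad \sum_{\tau=s+1}^{t}\langle(u_\tau-u_{\tau-1})^+\rangle\le(t-s)\rho+c_2\quad(0\le s\le t).$$
*For every $\delta\in(0,1)$ and every initial deployment, it can play a feasible path $v_t$ with $\langle(u_t-v_t)^+\rangle\le c_1+c_2+\delta M$ for all $t\ge M/(\delta\rho)$.*

*Proof.* Let $\tilde u_t:=\frac{(1-\delta)M}{M+c_1}u_t$. Then $\langle\tilde u_t\rangle\le M$ and $\langle u_t-\tilde u_t\rangle\le c_1+\delta M$. Form $v_t$ from $\min\{v_{t-1},\tilde u_t\}$ by adding as much as possible, up to $\rho$, without exceeding $\tilde u_t$. The backlog $g_t:=\langle(\tilde u_t-v_t)^+\rangle$ satisfies
$$g_t\le\big(g_{t-1}+\langle(\tilde u_t-\tilde u_{t-1})^+\rangle-\rho\big)^+ .$$
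Let $s\le t$ be the last time with $g_s=0$, or $s=0$ if there is none. Summing gives $g_t\le g_s+c_2-\delta\rho(t-s)$. Since $g_0\le M$, we obtain $g_t\le c_2$ for $t\ge M/(\delta\rho)$. ∎

A player without stock will always have the target zero. Below, "eventually" means after a time that depends only on $\varepsilon$ and the parameters of the game.

**Part 2:** Player $A$ cannot match all of $B$'s moves, but it can match a fixed fraction of each.

**Lemma 3.4.** *Let $0\le\sigma\le\theta$ with $\sigma M_B\le M_A$, and let $\varepsilon>0$. Player $A$ can ensure that eventually*
$$z_t\ge(M_A-\sigma M_B)-(1-\sigma)y_t-e_t,$$
*where $e_t\ge0$ and $\langle e_t\rangle\le d_A\rho_A+\varepsilon$.*

*Proof.* The target $u_t:=M_A-\sigma M_B+\sigma y_{t-d_A}$ has total at most $M_A$ and additions at most $\sigma\rho_B\le\rho_A$ per period. Apply Lemma 3.3 with $c_1=c_2=0$, and take $e_t:=\sigma(y_t-y_{t-d_A})^++(u_t-x_t)^+$. ∎

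**Part 3:** From now on $G,P,Q$ are as in (3). We show that $A$ has no better use for its speed.

**Lemma 3.5.** *Suppose $P,Q>0$. Let $0<m\le\min\{1,Q/P\}$, $a:=Q/m-P$, and $\varepsilon>0$. Player $B$ can ensure that eventually $z_t\le\zeta_t+e_t$, where $e_t\ge0$,*
$$\langle e_t\rangle\le d_B\rho_A+4M_B\omega/m+\varepsilon,$$
*and $\zeta=\zeta_t$ satisfies the following for some set $H=H_t$:*
$$|W(H)-m|\le\omega,\quad \zeta=-a\text{ on }H,\quad \zeta\ge0\text{ off }H,\quad\langle\zeta^+\rangle\le(1-m)P.\tag{7}$$

*Proof.* Since $P,Q>0$, we have $G=\theta M_B>0$. Put $h:=M_B/m$ and $\gamma:=\theta h$, so that
$$G=\gamma m,\qquad P+a=(1-\theta)h.$$
Player $B$ maintains a set $H$ and a desired lead $\zeta$. In period $t$ it updates them using $x:=x_{t-d_B}$, and takes $u_t:=x-\zeta$ as its target. Let
$$\Gamma:=\sum_{b\in H}w_b(x_b-P)$$
be $A$'s excess on the current set $H$. The update has three steps.

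1. Replace $\zeta$ by $\min\{\zeta,x\}$.
2. While $\Gamma>G+\gamma\omega$, do the following.
   - If $W(H)\le m$, add to $H$ a battlefield $b\notin H$ with $x_b<P$, and set $\zeta_b=-a$.
   - Otherwise, remove from $H$ a battlefield $b$ with $x_b>P+\gamma$, and set $\zeta_b=0$.
3. Raise $\zeta$ off $H$, without exceeding $x$, until either $\langle\zeta^+\rangle=(1-m)P$ or $\zeta=x$ off $H$.

To initialize, choose any $H$ with $|W(H)-m|\le\omega$, set $\zeta=-a$ on $H$ and $\zeta=0$ elsewhere, and run the update for $t=0$. Every operation preserves (7) and leaves $\zeta\le x$, so $u_t\ge0$.

*Step 2 is well defined.* Suppose $\Gamma>G+\gamma\omega$. Then
$$\sum_{b\notin H}w_b(x_b-P)=\langle x\rangle-P-\Gamma\le G-\Gamma<0,$$
so some battlefield can be added. Also $\Gamma>\gamma(m+\omega)\ge\gamma W(H)$, so some battlefield can be removed.

Consider the potential $\Pi:=\max\{\Gamma,G\}$. Adding a battlefield does not raise it. Removing $b$ lowers $\Gamma$ by more than $\gamma w_b$, starting from above $G+\gamma\omega$, and so lowers $\Pi$ by at least $\gamma w_b$. Hence Step 2 makes finitely many removals and terminates.

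*The target nearly respects the stock.* If Step 3 ends with $\langle\zeta^+\rangle=(1-m)P$, then
$$\langle u_t\rangle\le M_A-(1-m)P+a(m+\omega)=G+Q+a\omega .$$
If it ends with $\zeta=x$ off $H$, then
$$\langle u_t\rangle=\Gamma+(P+a)W(H)\le h(m+\omega).$$
In both cases $\langle u_t\rangle\le M_B+h\omega$.

*The target nearly respects the rate.* At the end of every update, $\Pi\in[G,G+\gamma\omega]$. Passing to the next $x$ raises $\Pi$ by at most $\rho_A$. Over $\ell$ consecutive periods after period $0$, the removed battlefields therefore have total value at most $\ell\rho_A/\gamma+\omega$, counted with multiplicity. Now $W(H)$ stays within $\omega$ of $m$, and $\rho_A/\gamma=\rho_B/h$. So the added battlefields have total value at most $\ell\rho_B/h+3\omega$.

The vector $x-\zeta$ increases in only two ways. Passing to the next $x$ and applying Step 1 increases each coordinate by no more than $A$ added there, which totals at most $\rho_A$ per period. Adding $b$ to $H$ increases coordinate $b$ by at most $P+a$, because $\zeta_b\le x_b<P$ beforehand. The target's additions over the $\ell$ periods are thus at most
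$$\ell\rho_A+(1-\theta)h\Big(\frac{\ell\rho_B}{h}+3\omega\Big)\le\ell\rho_B+3h\omega .$$

Finally, apply Lemma 3.3 with $c_1=h\omega$ and $c_2=3h\omega$, and take $e_t:=(x_t-x_{t-d_B})^++(u_t-y_t)^+$. ∎

*Proof of Theorem 3.1.* For the lower bound, use Lemma 3.4 with $\sigma=G/M_B$, or with $\sigma=0$ if $M_B=0$. Since $\langle(1-\sigma)y_t\rangle\le Q$, Lemmas 3.1(b) and 3.2 show that eventually
$$\Phi(z_t)\ge S(P,Q)-(d_A\rho_A+\varepsilon)/R_B .$$

For the upper bound, first suppose $P,Q>0$, and use Lemma 3.5 with $m=m^*$. We claim that (7) implies
$$\langle f(\zeta)\rangle\le mf(-a)+(1-m)f(P)+\omega\qquad(f\in\mathcal F).$$
If $W(H)\le m$, then $\zeta$ has mean at most $P$ off $H$. Jensen's inequality bounds the left side by $W(H)f(-a)+(1-W(H))f(P)$, which suffices. If $W(H)>m$, move probability $W(H)-m$ from the value $-a$ up to $0$. The probability $1-m$ outside the remaining part of $H$ then sits on nonnegative values with mean at most $P$, and Jensen's inequality applies again. This proves the claim. Lemma 3.1(a) now gives $\Phi(\zeta_t)\le S(P,Q)+\omega$, and Lemma 3.1(b) gives the upper bound in (4).

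If $P=0$, player $B$ follows the target $x_{t-d_B}+Q$, aiming at the lead $-Q$. By Jensen's inequality and Lemma 3.1(a), $\Phi(-Q)=S(0,Q)$. If $Q=0<P$, it follows $(M_B/M_A)x_{t-d_B}$, aiming at a nonnegative lead of total at most $M_A-M_B=P$. Such a lead has value at most $\Phi(P)=S(P,0)$. In both cases Lemma 3.3 applies with $c_1=c_2=0$. The actual lead eventually exceeds the intended one by at most $d_B\rho_A+\varepsilon$ in total, and Lemma 3.1(b) completes the proof. ∎

**Remark 3.1.** Only properties (a) and (b) of $\Phi$ were used. The theorem therefore also holds when the engagement pays $\langle f(z)\rangle$ for a fixed Lipschitz $f\in\mathcal F$, as in logit and probit contests. The Lipschitz constant then replaces $1/R_A$ and $1/R_B$.

## IV. Interplay between size and speed

To isolate the effect of speed, we now remove the real-time resources. What remains is a repeated Colonel Blotto game with hard limits on stocks and on movement.

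### A. The effectiveness of mobile resources

**Theorem 4.1.** *Let $R_A=R_B=0$ and $M_A>M_B>0$, and put*
$$\pi^*:=1-\frac QP=\frac{M_A-M_B}{M_A-\theta M_B}.\tag{8}$$
*There is a constant $C'$, depending only on $M_A,M_B,\theta$, such that*
$$\pi^*-\frac{d_A\rho_A}{P}\le\underline\pi\le\overline\pi\le\pi^*+C'\sqrt{\omega+d_B\rho_A}.$$

*Proof.* Under Lemma 3.4 with $\sigma=\theta$, player $B$ eventually wins only where $(1-\theta)y_t+e_t>P$. By Markov's inequality, these battlefields have total value at most $(Q+d_A\rho_A+\varepsilon)/P$.

For the upper bound, put $a:=\sqrt{\omega+d_B\rho_A}$. We may assume $Q>0$ and $a\le1$, as the bound is otherwise trivial. Apply Lemma 3.5 with $m=Q/(P+a)$, noting that $m\ge Q/(P+1)$ and $m\ge Q/P-a/P$. Player $B$ wins every $b\in H_t$ with $e_{t,b}<a$. Its share is therefore eventually at least
$$m-\omega-\frac{d_B\rho_A+4M_B\omega/m+\varepsilon}{a}\ \ge\ \frac QP-C'a-\frac{\varepsilon}{a}.$$
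Letting $\varepsilon\to0$ gives the result. ∎

If instead $M_B>M_A$, the target $x_{t-d_B}+M_B-M_A$ gives $B$ everything in the limit.

Following [1], we measure a resource by the amount $P^{\rm eq}$ of immobile pre-allocated resources that performs equally well. An immobile stock $P^{\rm eq}>M_B$ earns $1-M_B/P^{\rm eq}$. Equating this with (8) gives the following.

**Corollary 4.1.** *Let $\theta<1$. In the limit $\omega,\rho_A\to0$ of Theorem 4.1,*
$$P^{\rm eq}=M_B+\frac{M_A-M_B}{1-\theta}.$$
*The effectiveness ratio $P^{\rm eq}/M_A$ is at least $2$ if and only if $\theta\ge M_A/(2M_A-M_B)$.*

In [1], the stronger player's real-time resources have ratio exactly $2$. For fully visible but mobile resources, the ratio grows without bound as $\theta\to1$.

### B. Optimal investment in speed

Suppose $A$ has a monetary budget $I>M_B$. Stock has unit price, and a speed ratio $\theta\in[0,1]$ costs $c\theta$, so that $M_A=I-c\theta$.

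**Corollary 4.2.** *Among the choices $\theta\in[0,1]$ that leave $M_A>M_B$, the limiting payoff (8) is maximized at $\theta=1$ if $c<I-M_B$, and at $\theta=0$ if $c>I-M_B$.*

*Proof.* The payoff is $(I-M_B-c\theta)/(I-(c+M_B)\theta)$. Its derivative has the sign of $I-M_B-c$. ∎

Within this range, the defender should either match the attacker's speed or buy none. By contrast, in [1] it is optimal to mix the two resource types whenever pre-allocations are cheap enough.

## V. Large moves and transport networks

We now ask what changes when moves are large or must cover distance. Throughout this section,
$$R_A=R_B=0,\qquad M_A>M_B>0,\qquad\theta<1,\qquad(d_A,d_B)=(1,0).$$
Battlefields are *divisible*: they form the interval $[0,1]$, deployments are nonnegative integrable functions, and $\langle x\rangle=\int_0^1x$. Put
$$K:=M_B-\rho_B,\qquad m_0:=\frac{M_B}{M_A},\qquad m_1:=\frac{Q+\rho_A}{P}=\frac{M_B-\theta K}{M_A-\theta M_B}.$$

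**Theorem 5.1.** *In the setting of this section, let $\rho_B\le M_B$.*

1. *If $m_1\rho_B<(1-\theta)(1-m_1)K$, then $\underline\pi=\overline\pi=1-m_1$.*
2. *If $(1-m_0)K<(1-\theta)m_0\rho_B$, then $\underline\pi=\overline\pi=1-m_0$.*

For fixed $\theta$, the first case covers all sufficiently small rates, and $A$ should shadow at full speed. In the second case, $B$ turns over so much of its stock each period that $A$ can do no better than stand still. We do not determine the value outside these two ranges.

For the *network game*, partition $[0,1]$ into finitely many regions of positive measure. The regions are the nodes of a strongly connected directed graph with nonnegative edge lengths. All resources stay deployed, so $\langle x_t\rangle=M_A$ and $\langle y_t\rangle=M_B$. Moving one unit between two battlefields costs one plus the distance between their regions. A change $\Delta$ of deployment thus costs
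$$\langle\Delta^+\rangle+D(\Delta),\tag{9}$$
where $D(\Delta)$ is the cost of the cheapest flow that produces the same changes in regional totals. Player $i$ may spend at most $\rho_i$ per period.

**Theorem 5.2.** *In the setting of this section, every network game satisfies*
$$\pi^*-\rho_A/P\le\underline\pi\le\overline\pi\le\pi^*,$$
*with $\pi^*$ as in (8).*

### A. Common steps

*Start-up.* In both games, the cost of a change is sublinear and is bounded on differences of deployments. Suppose a target path $u_t$ satisfies player $i$'s stock constraint and costs at most $\rho_i-a$ per period, where $a>0$. From any initial deployment $v_0$, let
$$v_t:=\lambda_tv_0+(1-\lambda_t)u_t,\qquad\lambda_t:=(1-\delta t)^+ .$$
Its increment is $(1-\lambda_t)(u_t-u_{t-1})+(\lambda_{t-1}-\lambda_t)(u_{t-1}-v_0)$. The path is therefore feasible for small $\delta>0$, and it equals the target from time $1/\delta$ on.

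*Player $A$'s guarantee.* For $0\le\sigma<\theta$, player $A$ can thus eventually play $x_t=M_A-\sigma M_B+\sigma y_{t-1}$ in either game. Player $B$ then wins only where $(1-\sigma)y_t+\sigma(y_t-y_{t-1})^+$ exceeds $M_A-\sigma M_B$. Its share is at most
$$\frac{(1-\sigma)M_B+\sigma\rho_B}{M_A-\sigma M_B}.$$
Taking $\sigma=0$ and $\sigma\uparrow\theta$ gives $\underline\pi\ge1-\min\{m_0,m_1\}$. This proves the lower bounds in both theorems.

*Ties.* For the upper bounds, we may let $B$ win ties and choose its initial deployment after seeing $x_0$. Indeed, $B$ can run the resulting strategy against $x_t+a$, with $M_A+a$ and $\rho_B-a$ in place of $M_A$ and $\rho_B$. It then wins strictly and has the slack needed for start-up. The hypotheses persist for small $a>0$, and the guaranteed shares are continuous at $a=0$.

*Swaps.* Lyapunov's theorem [17] states that the range of a finite-dimensional nonatomic vector measure is convex. Hence any measurable set has a subset carrying a prescribed common fraction of each of finitely many integrals. Let $H$ occupy a fraction $m\in(0,1)$ of a set $J$, and put $\kappa:=m/(1-m)$. For $0\le q\le1/(1+\kappa)$, a *$q$-swap* does two things:

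- It removes from $H$ a subset carrying the fraction $q$ of its measure, of $\int_Hx_t$, and of $\int_H(x_t-x_{t-1})^+$.
- It adds a subset of the original $J\setminus H$ carrying the fraction $\kappa q$ of its measure and of $\int_{J\setminus H}x_t$.

A swap leaves the measure of $H$ unchanged.

### B. Proof of Theorem 5.1

Let $J=[0,1]$. Take $m=m_1$ in case 1, where the hypothesis forces $m_1<1$, and $m=m_0$ in case 2. Define
$$L(e):=M_B-\kappa(M_A-M_B-e).$$
In case 1, $L(e)=\theta K-\kappa(\rho_A-e)$, so $L(0)=\theta(K-\kappa\rho_B)>0$. In case 2, $L(e)=\kappa e$. In both cases $L(0)\ge0$, which is equivalent to $mM_A\le M_B$.

Player $B$ keeps a set $H$ of measure $m$ with $\int_Hx_t\le M_B$, and plays $y_t=x_t\mathbf 1_H$. Such a set exists initially because $mM_A\le M_B$. After $A$ moves, write $\int_Hx_t=M_B+e$, where $e\le\rho_A$. If $e\le0$, then $B$ keeps $H$ and adds at most $\rho_A$.

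If $e>0$, then $\kappa\int_{J\setminus H}x_t\le M_B-L(e)$. Player $B$ makes a $q$-swap with
$$q:=\frac{e}{L(e)+e}\le\frac1{1+\kappa}.$$
The new set carries at most $(1-q)(M_B+e)+q(M_B-L(e))=M_B$, as required. Player $B$ adds at most $(1-q)\rho_A+q(M_B-L(e))$. This is at most $\rho_B$ exactly when
$$L(e)(\rho_B-\rho_A+e)-Ke\ge0 .$$
In case 1, with $r:=\rho_A-e\ge0$, the left side equals $r\,[(1-\theta)K-\kappa\rho_B+\kappa r]$. In case 2, it equals $e\,[\kappa(1-\theta)\rho_B-K+\kappa e]$. Each is nonnegative by the corresponding hypothesis. So $B$ holds the share $m$ in every period. ∎

### C. Proof of Theorem 5.2

Take $m=Q/P$. Then $m\le m_0$ and $\kappa(1-m_0)=(1-\theta)m_0$. For a region $J$, write $X:=\int_Jx_t$. In every region, $B$ keeps a subset $H$ occupying the fraction $m$ of $J$, with
$$y_t\ge x_t\text{ on }H,\qquad\int_Jy_t=m_0X.\tag{10}$$
This uses the stock $M_B$ exactly, and it is possible initially because $m\le m_0$.

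Suppose $A$'s next move adds $U^+$ and withdraws $U^-$ within $J$. The excess
$$e:=\int_Hx_t-m_0X=(1-m_0)\int_Hx_t-m_0\int_{J\setminus H}x_t$$
was nonpositive before the move. It is now at most $(1-m_0)U^++m_0U^-$. If $e>0$, player $B$ makes a $q$-swap in $J$ with
$$q:=\frac{e}{\theta m_0X+(1+\kappa)e}.$$
The removed set carries $q(m_0X+e)$ of $A$'s resources, and the added set carries $q((1-\theta)m_0X-\kappa e)$. The difference is $e$, so the excess becomes zero. Moreover, the added set carries at most $e(1-\theta)/\theta$.

Next, $B$ raises its deployment to $x_t$ wherever necessary on the new $H$. This adds at most $U^++e^+(1-\theta)/\theta$. If its regional total now exceeds $m_0X$, it withdraws resources that are not needed to cover $x_t$ on $H$. If the total falls short, it adds the difference anywhere in $J$. In the latter case nothing is withdrawn from $J$, so its additions there equal $m_0$ times the increase in $X$, which is at most $U^+$. Either way (10) is restored, with additions of at most $U^++e^+(1-\theta)/\theta$.

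Let $\Delta:=x_t-x_{t-1}$. Summed over the regions, both $U^+$ and $U^-$ give $\langle\Delta^+\rangle$. Hence $B$ adds at most $\langle\Delta^+\rangle/\theta$ in total. Its regional totals change by $m_0$ times those of $A$, at a flow cost of $m_0D(\Delta)\le D(\Delta)/\theta$. Its cost (9) is therefore at most $\rho_A/\theta=\rho_B$, and it holds the share $Q/P$ in every period. ∎

## VI. Conclusion

We determined the long-run value of a General Lotto game in which both players keep relocating visible reinforcements, in the limit of small battlefields and small moves. Relative speed decides which player must effectively commit first, and how much of the other's stock it can neutralize. Shadowing a fixed fraction of the opponent is asymptotically optimal among all history-dependent strategies.

Three questions remain open: the exact value outside the ranges of Theorem 5.1, the network game with real-time resources, and networks whose nodes are single indivisible battlefields.

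## References

[1] K. Paarporn, R. Chandan, M. Alizadeh, and J. R. Marden. Reinforcement strategies in General Lotto games. arXiv:2308.14299, 2023.

[2] R. Chandan, K. Paarporn, M. Alizadeh, and J. R. Marden. Strategic investments in multi-stage General Lotto games. arXiv:2209.06090, 2022.

[3] R. B. Myerson. Incentives to cultivate favored minorities under alternative electoral systems. *American Political Science Review*, 87(4):856–869, 1993.

[4] B. Roberson. The Colonel Blotto game. *Economic Theory*, 29(1):1–24, 2006.

[5] S. Hart. Discrete Colonel Blotto and General Lotto games. *International Journal of Game Theory*, 36:441–460, 2008.

[6] K. Paarporn and J. R. Marden. Move over, Prisoner's Dilemma: Colonel Blotto has arrived. arXiv:2603.25979, 2026.

[7] D. Q. Vu and P. Loiseau. Colonel Blotto games with favoritism: Competitions with pre-allocations and asymmetric effectiveness. *ACM Conference on Economics and Computation*, 2021. arXiv:2106.00617.

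[8] T. Klumpp, K. A. Konrad, and A. Solomon. The dynamics of majoritarian Blotto games. *Games and Economic Behavior*, 117, 2019.

[9] N. Anbarci, K. Cingiz, and M. S. Ismail. Proportional resource allocation in dynamic n-player Blotto games. *Mathematical Social Sciences*, 125:94–100, 2023.

[10] V. Leon and S. R. Etesami. Online learning in budget-constrained dynamic Colonel Blotto games. arXiv:2103.12833, 2021.

[11] H. Li, W. Shen, and Z. Zheng. Spatial-temporal moving target defense: A Markov Stackelberg game model. arXiv:2002.10390, 2020.

[12] D. Shishika, Y. Guan, M. Dorothy, and V. Kumar. Dynamic defender-attacker Blotto game. arXiv:2112.09890, 2021.

[13] Y. Guan, D. Shishika, et al. Dynamic adversarial resource allocation: The dDAB game. arXiv:2304.02172, 2023.

[14] A. K. Chen, B. L. Ferguson, D. Shishika, M. Dorothy, J. R. Marden, G. J. Pappas, and V. Kumar. Path defense in dynamic defender-attacker Blotto games (dDAB) with limited information. arXiv:2204.04176, 2022.

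[15] D. V. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48:277–289, 1952.

[16] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2):202–208, 1985.

[17] A. A. Lyapunov. Sur les fonctions-vecteurs complètement additives. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 4:465–478, 1940.

[18] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

## Appendix

### A. Proof of Lemma 3.1

*One battlefield with prices.* Consider the zero-sum game with scalar bids $\xi,\eta\ge0$ and payoff
$$\mathbf 1\{s+\xi\ge\eta\}-\xi/\alpha+\eta/\beta .$$
Mixed strategies are required to have finite mean. We show that the value is $\varphi_{\alpha,\beta}(s)$, however ties are broken. The strategies are those of [7, Theorem 3.1].

If $s\ge\beta$, zero bids are optimal and the value is $1$. For $0\le s<\beta$, take $T$ from (5), and let $U,U'$ be independent and uniform on $[0,1]$. Player $A$ bids so that $s+\xi=\max\{s,T-\beta U\}$. Player $B$ bids $T-\alpha U'$ if this exceeds $s$, and zero otherwise. Then
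$$\mathbb E\xi=\frac{(T-s)^2}{2\beta},\qquad\mathbb E\eta=\frac{T^2-s^2}{2\alpha}.$$
Against any fixed $\eta$, player $A$'s strategy gives $\Pr(A\text{ wins})+\eta/\beta\ge T/\beta$. Against any fixed $\xi$, player $B$'s strategy gives $\Pr(A\text{ wins})-\xi/\alpha\le1-(T-s)/\alpha$. So $A$ guarantees (5), while $B$ holds the payoff to
$$1-\frac{T-s}{\alpha}+\frac{T^2-s^2}{2\alpha\beta}.$$
The difference between these bounds is $(1-T/\beta)(1-(T-s)/\alpha)=0$. The case $s\le0$ follows by exchanging the players, and the two descriptions agree at $s=0$.

On $[0,\infty)$, the function $\varphi_{\alpha,\beta}$ takes values in $[0,1]$ and has the nonnegative, nonincreasing derivative $\min\{\alpha,(\beta-s)^+\}/(\alpha\beta)$. By symmetry, $\varphi_{\alpha,\beta}\in\mathcal F$.

*Removing the prices.* For $\lambda,\nu>0$, put
$$\Lambda(\lambda,\nu):=\lambda R_A-\nu R_B+\langle\varphi_{1/\lambda,1/\nu}(z)\rangle .$$
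Fix $\nu$. For a distribution $\mu$ of the vector $\xi$, let
$$\psi(\mu):=\inf_{\eta\ge0}\mathbb E_\mu\big\langle\mathbf 1\{z+\xi\ge\eta\}+\nu\eta\big\rangle\in[0,1].$$
A feasible $\mu$ guarantees $\psi(\mu)-\nu R_B$ in Stage 2. Since $\psi$ is concave, the function $r\mapsto\sup\{\psi(\mu):\mathbb E_\mu\langle\xi\rangle\le r\}$ is concave and nondecreasing. It has a nonnegative supergradient at $R_A>0$, so its value there is
$$\inf_{\lambda>0}\Big\{\lambda R_A+\sup_\mu\big[\psi(\mu)-\lambda\mathbb E_\mu\langle\xi\rangle\big]\Big\}.$$
Excluding $\lambda=0$ is harmless, because raising $\lambda$ by $\delta$ raises the expression in braces by at most $\delta R_A$.

The priced game separates across battlefields, so the inner supremum equals $\langle\varphi_{1/\lambda,1/\nu}(z)\rangle$. The lower value of Stage 2 is thus at least $\sup_\nu\inf_\lambda\Lambda$. Symmetrically, the upper value is at most $\inf_\lambda\sup_\nu\Lambda$.

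The function $\Lambda$ is convex in $\lambda$, being a supremum of affine functions, and is likewise concave in $\nu$. Since $0\le\varphi\le1$, restricting $\lambda$ to $[\delta,\delta+1/R_A]$ raises $\inf_\lambda\Lambda$ by at most $\delta R_A$, for every $\nu$. Sion's theorem [18] permits exchanging infimum and supremum for a separately continuous convex-concave function on convex sets, one of which is compact. Applying it and letting $\delta\to0$ shows that the two bounds coincide. This proves (6), and (a) follows at once.

*Property (b).* Player $A$ can reproduce an extra lead $e$ using $\langle e\rangle$ additional real-time resources. By (6), the value is concave in $R_A$ on $(0,\infty)$, and it lies in $[0,1]$. Its slope to the right of $R_A$ is therefore at most $1/R_A$. This gives the first inequality. Formula (6) does not depend on the tie rule, so exchanging the players gives the second. ∎
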